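# Rate-Optimal Strategy Selection With No Memory but the Selection Probabilities: Three Strategies Versus Two

Claude

*Autonomous unpublished manuscript*

*Abstract*—A stochastic automaton with variable structure (SAVS) remembers only its selection probabilities and updates them by a fixed rule. For $M\ge3$ strategies and responses in $[0,1]$, a SAVS is constructed whose regret after $n$ trials is $O(\log n)$ in each environment and $O(\sqrt{Mn\log M})$ in the worst case. Both orders in $n$ are the best possible even with unlimited memory, and no parameter has to be tuned. The rule is tame: it is given by a finite formula, and one response can raise a probability, or lower the smallest probability, only by a bounded factor. With two strategies, it is proved that no tame rule has logarithmic regret in every environment. Nor does any such rule have worst-case regret $O(n^\gamma)$ with $\gamma<(\sqrt5-1)/2$, uniformly over compact sets of initial probabilities.

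## I. Introduction

Stochastic automata with variable structure are among the oldest methods of selecting the best of $M$ strategies in a random environment [2]. Their appeal is that the vector of selection probabilities is their entire memory. Devroye [1] regarded this as their weakness, since information about past responses is lost, and he reported that they do poorly when $M$ is large. He proposed a probabilistic search with a larger memory, in which a basepoint is compared with randomly drawn trial strategies. He left open how its parameters should be chosen and whether the search could regulate them itself.

The limits for unrestricted memory are now known. The regret after $n$ trials must in general grow like $\log n$ in a fixed environment [4], and like $\sqrt{Mn}$ in the worst environment [5]. Both orders are attained by a procedure that stores the probabilities and the time [6]. Logarithmic regret is also possible with a fixed number of auxiliary registers [7].

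Less is known when the probabilities alone are stored. The linear reward-inaction scheme with a constant step can be absorbed at the wrong strategy [3]. The softmax gradient scheme converges for every constant step [9], but it has logarithmic regret only if the step is small compared with the unknown gaps between the strategies [10], [11]. The closest work is that of Denisov and Walton [8]. Their step depends on the current probabilities and, without knowledge of the gaps, gives regret $O(\log n\log\log n)$. The second factor can be made to grow arbitrarily slowly. They list the attainment of $O(\log n)$ by policy gradient methods as a significant open problem.

We determine, for a broad class of automata not confined to gradient methods, when the optimal orders in $n$ can be attained. The answer depends only on the number of strategies. If $M\ge3$, a self-regulating search of the type in [1] can be carried out inside the probability vector, and it attains both orders at once (Theorem 1). If $M=2$, logarithmic regret is impossible (Theorem 2), and so is a $\sqrt n$ bound that is locally uniform in the initial condition (Theorem 3). The loss of information suspected in [1] thus affects the order of the regret for two strategies, and need not do so for any larger number.

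## II. The Automaton and the Search Procedure

The *environment* consists of strategies $z_1,\dots,z_M$. When $z_i$ is applied, a response $\zeta\in[0,1]$ is drawn, independently of the past, from a fixed distribution with mean $Q_i$. Small responses are preferred. The environment is a *P-model* if $\zeta\in\{0,1\}$. Let $D_i=Q_i-\min_kQ_k$, and let $\pi_i(j)$ be the probability of selecting $z_i$ at trial $j=0,1,\dots$. The *regret* is

$$R_n=\sum_{j<n}\sum_{i=1}^M D_i\,E\pi_i(j).$$

Let $\mathcal P$ be the set of probability vectors with positive components. A *SAVS* is a family of maps $T_i:\mathcal P\times[0,1]\to\mathcal P$. If $z_i$ is selected at trial $j$ and the response is $\zeta$, then $\pi(j+1)=T_i(\pi(j),\zeta)$. The maps depend neither on $j$ nor on the environment.

Some regularity must be required, because arbitrary maps could record the whole history in the digits of one probability. A SAVS is called *tame* if it has the following two properties.

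T1) Each $T_i$ is definable in the real exponential field. That is, its graph is described by finitely many equations, inequalities, logical connectives, and quantifiers over real variables, using real constants, arithmetic operations, exp, and log.

T2) There is a constant $K\ge1$ such that every update $\pi\mapsto\pi'$ satisfies

$$\pi_k'\le K\pi_k\quad\text{for all }k,\qquad \min_k\pi'_k\ge K^{-1}\min_k\pi_k .$$

Condition T1 admits powers, maxima, case distinctions, and implicitly defined quantities. It excludes periodic devices such as the fractional part of an unbounded variable. The softmax gradient scheme with any constant step is tame. The linear reward-inaction scheme satisfies T1 but not T2.

Now let $M\ge3$. All logarithms are natural. Put

$$m=M-2,\qquad \ell=20\log M,\qquad \theta=\frac1{8M},\qquad g(y)=(y\log y)^2 .$$

A *state* $X=(w,v,y,\varepsilon)$ consists of a *basepoint* $w$, a *trial point* $v\ne w$, a *threshold* $\varepsilon\in(0,1]$, and a *score* $y\in[10,Y)$. Here $w$ and $v$ are indices of strategies, and

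$$Y=\frac{\ell}{\varepsilon},\qquad \alpha=\frac{\varepsilon}{24Y}=\frac{\varepsilon^2}{24\ell},\qquad q=6\alpha\left(\frac1{g(y)}+\frac1{yY}+\frac{\varepsilon}{Y}\right)^{-1}. \tag{1}$$

The other $m$ strategies are *idle*. The selection probabilities in state $X$ are

$$\pi_w=1-\alpha-q,\qquad \pi_v=q,\qquad \pi_i=\alpha/m\quad(i\text{ idle}). \tag{2}$$

Since $Y\ge\ell>21$, it follows from (1) that

$$6\alpha<q\le\min\{6\alpha g(y),\ \varepsilon y/4,\ 1/4\},\qquad \pi_w>1/2. \tag{3}$$

The state can therefore be read from $\pi$. The largest component identifies $w$, and the second largest identifies $v$. The smallest determines $\varepsilon$. Then $q$ determines $y$, because $q$ is strictly increasing in $y$. This is where a third strategy is needed.

The updating rule is as follows.

1) If the basepoint is selected, put $\xi=q\zeta/\pi_w$. If the trial point is selected, put $\xi=20/y-\varepsilon-\zeta$.

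2) In either case, if $y+\xi<Y$, replace $y$ by $y+\xi$. Otherwise make an *exchange*: swap $w$ and $v$, and set $y=10$.

3) If an idle strategy $z_i$ is selected, make a *renewal*: set $v=i$ and $y=10$, and multiply $\varepsilon$ by $\sqrt{1-\theta}$.

4) If $\pi$ is not of the form (2), ignore the response and pass to the following state. The basepoint is the first index of a largest component, the trial point is the first other index, $y=10$, and $\alpha=\min\{1/(24\ell),\,m\min_k\pi_k\}$.

Because $y+20/y-2\ge10$ for $y\ge10$, steps 1)–3) lead from states to states. Step 4) is thus used at most once.

The basepoint, the randomly drawn trial point, the threshold, and the uniform component in (2) come from [1]. The weighting by $q/\pi_w$ is the usual importance weighting, as in [5], [8]. Drifts proportional to $1/y$ are familiar from Lamperti's work [14]. The new feature is that the uniform component also stores the progress of the search and ends each comparison, while the trial probability stores the evidence.

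## III. Theorem of Convergence

*Theorem 1:* Let $M\ge3$. Procedure 1)–4) is a tame SAVS. There is an absolute constant $C$ such that the following statements hold in every environment with responses in $[0,1]$, and for every $\pi(0)\in\mathcal P$.

i) For all $n\ge1$,

$$R_n\le C\sqrt{Mn\log M}+\frac{C}{\min_k\pi_k(0)} .$$

The last term may be omitted if $\pi(0)$ is uniform.

ii) With an $O(1)$ term depending on the environment and on $\pi(0)$,

$$R_n\le C\sum_{i:D_i>0}\frac{\log^2(e/D_i)}{D_i}\,\log n+O(1).$$

iii) If the best strategy is unique, its selection probability tends to one with probability one.

*Proof:* The map (2) is definable and injective, so its inverse is definable. This gives T1.

For T2, note that $g(y+2)/g(y)\le g(12)/g(10)<2$ for $y\ge10$, and that $|\xi|\le2$. An ordinary change of score therefore at most doubles any probability. Just before an exchange, $y\ge Y/2$, and (1) gives $q\ge1/8$. At a renewal, the new trial probability is at most $6\alpha g(10)<3200\alpha$, and the smallest probability is multiplied by $1-\theta$. In step 4), no probability grows by more than a factor $3200M$, and the smallest falls by at most a factor $24\ell$. Hence T2 holds with $K=3200M$.

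Step 4) costs at most one unit of regret, so we count trials from the first state. Number the strategies so that $D_1=0$, and write

$$d=(Q_v-Q_w)_+,\qquad J=\operatorname{Ind}\{D_w>0\}.$$

For a function $\Phi$ of the state, let $\mathcal L\Phi$ be its conditional expected increment in one trial. If $\Phi\ge0$ and $F+\mathcal L\Phi\le F'$, then

$$\sum_{j<n}EF(X_j)\le\Phi(X_0)+\sum_{j<n}EF'(X_j). \tag{4}$$

Put $\xi=0$ at a renewal. Conditionally on the state,

$$E\xi=q\,(Q_w-Q_v+20/y-\varepsilon),\qquad E\xi^2\le q^2/\pi_w+4q\le5q. \tag{5}$$

Also $\mathcal L\alpha=-\theta\alpha^2$. As in [8], Jensen's inequality gives $1/E\alpha_{j+1}\ge1/E\alpha_j+\theta$. Therefore

$$E\alpha_j\le 8M/j\quad(j\ge1),\qquad \sum_jE\alpha_j^2<\infty. \tag{6}$$

We next establish three drift inequalities. Below, $C$ denotes absolute constants and $P_e$ is the conditional probability of an exchange.

*a) A poor basepoint is replaced quickly.* Let

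$$V(y)=\frac13\left(\frac1{\log y}+1-\frac yY\right).$$

On $[10,Y+2]$ we have $0\le V\le1/2$. For $z$ between $y$ and $y+\xi$,

$$3V''(z)=\frac{1+2/\log z}{g(z)}\le\frac4{g(y)}.$$

If $Q_w-Q_v\ge2\varepsilon$, then $E\xi\ge q(20/y+\varepsilon)$. Taylor's formula, (5), and (1) then give

$$EV(y+\xi)-V(y)\le-\frac q3\left(\frac{20-10}{g(y)}+\frac{20}{yY}+\frac\varepsilon Y\right)\le-2\alpha. \tag{7}$$

Let $G=(D_w-2\varepsilon)_+$. Let $H=V(y)$ if $v=1$, and $H=1$ otherwise. Define

$$\Phi_1=mGH/\alpha .$$

First disregard the change of $\varepsilon$ in the factor $G/\alpha$. An exchange increases $\Phi_1$ by at most $md/\alpha$. Apart from this increase, there are three cases.

- If $G=0$, then $\Phi_1$ remains zero.
- If $G>0$ and $v\ne1$, then $z_1$ is idle. It becomes the trial point with probability $\alpha/m$, and $H$ then falls from $1$ to at most $1/2$. The drift is at most $-G/2$.
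- If $G>0$ and $v=1$, then (7) applies. An exchange makes $\Phi_1$ zero. A renewal, which has probability $\alpha$, raises $H$ by at most $1$. The drift is at most $(mG/\alpha)(-2\alpha+\alpha)\le-G$.

At a renewal, $G$ grows by at most $2\theta\varepsilon J$, and $\alpha$ is multiplied by $1-\theta$. The contribution that was disregarded is therefore at most

$$\frac{m\theta}{1-\theta}(G+2\varepsilon J)\le\frac{G+2\varepsilon J}{8}.$$

Since $G\ge D_w-2\varepsilon J$, we obtain

$$\mathcal L\Phi_1\le-\tfrac38D_w+\varepsilon J+\frac{md}{\alpha}P_e. \tag{8}$$

*b) Harmful exchanges are rare.* Put $\mu=(d+\varepsilon)/10$ and

$$\Phi_2=f(y)=\frac{2md}{\alpha}\left(e^{\mu(y-Y)}-e^{\mu(10-Y)}\right).$$

This function vanishes after every exchange or renewal. Moreover, $f(Y)\ge md/\alpha$, because $\mu(Y-10)\ge(\ell-10)/10>1$. Thus

$$\mathcal L\Phi_2\le Ef(y+\xi)-f(y)-\frac{md}{\alpha}P_e .$$

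Suppose $d>0$. By (5) and the inequality $e^u\le1+u+u^2$ for $|u|\le1$,

$$Ee^{\mu\xi}-1\le\mu q\,(20/y-5\mu). \tag{9}$$

The right side is nonpositive if $\mu y\ge4$. Otherwise it is at most $5\mu\varepsilon$, by (3). Using $\varepsilon/\alpha=24Y$, we get

$$Ef(y+\xi)-f(y)\le240e^4\,md\,\mu Ye^{-\mu Y}.$$

Now $\mu Ye^{-\mu Y}\le e^{-\mu Y/2}=e^{-dY/20}/M$. Adding (8) gives, also when $d=0$,

$$\tfrac38D_w+\mathcal L(\Phi_1+\Phi_2)\le\varepsilon J+Cde^{-dY/20}. \tag{10}$$

*c) A poor trial point is seldom applied.* Let $\Phi_3=d(y^2-100)$. This also vanishes after an exchange or renewal. By (5), $\mathcal L\Phi_3\le dq(45-2dy)$. Hence

$$dq+\mathcal L\Phi_3\le46\,dq\operatorname{Ind}\{dy\le23\}. \tag{11}$$

We now prove i). The conditional regret of one trial is at most $D_w+dq+\alpha$. The right side of (10) is at most $C\varepsilon$. So is that of (11), because $q\le\varepsilon y/4$. Apply (4) with $\Phi=3\Phi_1+3\Phi_2+\Phi_3$. We have

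$$\Phi_1\le m/\alpha,\qquad \Phi_2\le2m/\alpha,\qquad \Phi_3\le Y^2=\ell/(24\alpha)\le m/\alpha.$$

By (6), $E\varepsilon_j\le\sqrt{192\ell M/j}$. Consequently,

$$R_n\le1+10m/\alpha_0+C\sqrt{Mn\log M}.$$

Whether or not step 4) was used, $m/\alpha_0\le24\ell M+1/\min_k\pi_k(0)$. Terms of order $M\log M$ can be absorbed, since $R_n\le n$ and $\min\{n,M\log M\}\le\sqrt{Mn\log M}$. This proves i).

For ii), we may assume that the $Q_i$ are not all equal. Let $\delta$ be the smallest positive difference between two of them, and let $C'$ denote constants depending on $\delta$ and $M$. Separating the cases $\varepsilon\le\delta/8$ and $\varepsilon>\delta/8$ gives $\varepsilon J\le D_w/8+C'\alpha^2$. Also, $de^{-dY/20}\le C'Y^{-4}\le C'\alpha^2$. It follows from (4), (6), and (10) that

$$\sum_jED_{w_j}<\infty,\qquad \sum_jEJ_j<\infty. \tag{12}$$

Let $A(u)=u^{-1}\log^2(e/u)$ for $0<u\le1$, let $A(0)=0$, and put $\Gamma=\sum_iA(D_i)$. If $J=0$, then $d=D_v$. By (3), the right side of (11) is therefore at most $12J+C\alpha A(D_v)$. The function $\Phi_4=A(D_v)$ changes only at renewals and exchanges, and it satisfies

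$$\alpha A(D_v)+\mathcal L\Phi_4\le\alpha\Gamma/m+\Gamma J.$$

Since $D_i\le A(D_i)$, the conditional regret of one trial is at most $D_w+dq+\alpha\Gamma/m$. Applying (4) to $\Phi_3$ and $\Phi_4$, and using (12), we find

$$R_n\le\frac{C\Gamma}{m}\sum_{j<n}E\alpha_j+O(1).$$

Statement ii) follows from (6) and $M\le3m$.

For iii), let $\Phi_5=\alpha(e^{\mu y}-e^{10\mu})\operatorname{Ind}\{d>0\}$. If $d>0$, then $\delta/10\le\mu\le1/5$, and (9) gives

$$\mathcal L\Phi_5\le\alpha q\mu(20/y-5\mu)e^{\mu y}.$$

For $y$ beyond a constant depending on $\delta$, this is at most $-6\alpha qg(y)\le-q^2$. For smaller $y$, we have $q\le C'\alpha$. Thus

$$q^2\operatorname{Ind}\{d>0\}+\mathcal L\Phi_5\le C'\alpha^2 .$$

By (4) and (6), both $\alpha_j$ and $q_j\operatorname{Ind}\{d_j>0\}$ tend to zero with probability one. If the best strategy is unique, (12) shows that eventually $w_j=1$ and $d_j>0$. Hence $\pi_1(j)\to1$. This completes the proof.

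*Remark 1:* The orders $\log n$ and $\sqrt n$ cannot be improved by any procedure [4], [5]. For P-models with means in $[1/4,3/4]$, the lower bound of [4] is of order $\sum_{i:D_i>0}D_i^{-1}\log n$. Apart from absolute constants, the procedure loses the factors $\log^2(e/D_i)$ in ii) and $\sqrt{\log M}$ in i). The absolute constants are large, and no attempt has been made to reduce them.

*Remark 2:* The logarithm in $g$ makes $\int^\infty y\,dy/g(y)$ finite, and hence makes $V$ bounded. A trial point that is better than the basepoint by $2\varepsilon$ can therefore cross the whole range of scores within one comparison, however large $Y$ is.

## IV. Two Strategies

The next two theorems assume no unbiasedness, expediency, monotonicity, or continuity of the updating rule.

*Theorem 2:* Let $M=2$. For every tame SAVS and every initial vector, there is a P-model environment in which $R_n$ is not $O(\log n)$.

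*Theorem 3:* Let $M=2$ and $a,\gamma\ge0$. Suppose that a tame SAVS satisfies the following conditions.

i) From the uniform initial vector, $R_n=O(n^a)$ in each P-model environment.

ii) For each compact $I\subset\mathcal P$, the supremum of $R_n$ over all P-model environments and all $\pi(0)\in I$ is $O(n^\gamma)$.

Then $\gamma(1+a)\ge1$. In particular, ii) alone implies $\gamma\ge(\sqrt5-1)/2$.

*Corollary:* A tame SAVS with regret $O(\log n)$ in every environment exists if and only if $M\ge3$. The same is true of a tame SAVS with worst-case regret $O(\sqrt n)$ uniformly over each compact set of initial vectors.

We use T1 only through the following fact, a consequence of Wilkie's theorem [12] and the monotonicity theorem [13, Ch. 3]. *A real function of one variable that is definable in the real exponential field is continuous and monotone for all sufficiently large arguments.* Such a function has a limit in $[-\infty,\infty]$, and its sign is eventually constant. All limits below exist for this reason.

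Consider P-models with $Q=(Q_1,Q_2)\in[1/4,3/4]^2$. Write $p=\pi_2$, and call $x=\log(1/p)$ the *depth*. From now on, $\xi$ is the increment of the depth in one trial, and expectations involving $\xi$ are conditional on $x$.

By T2, $p'\le Kp$. Also $p'\ge p/K$ if $p\le1/2$, while for $p>1/2$,

$$p'\ge\max\{(1-p)/K,\ 1-K(1-p)\}\ge1/(1+K^2).$$

Hence $|\xi|\le B=\log(1+K^2)$.

Let $h(x)$ be the larger of the two values of $|\xi|$ that can follow the selection of $z_1$. Define $s(x)$ likewise for $z_2$. Put $S_n=\sum_{j<n}p_j$. If $Q_1<Q_2$, then $R_n=(Q_2-Q_1)ES_n$.

For a level $x_*>B+\log2$, to be taken sufficiently large, let $\tau$ be the time until the depth falls below $x_*$. If $Q_1>Q_2$, each trial before $\tau$ adds at least $(Q_1-Q_2)/2$ to the regret. Positive constants $c,C$ may now depend on the automaton and on fixed parameters, but not on $x$ or $n$.

*Lemma 1:* Suppose that, from some initial vector, $R_n=O(n^a)$ in each P-model environment, where $0\le a<1$. Then arbitrarily large depths are reached with positive probability for every $Q\in[1/4,3/4]^2$. For large $x$, $s>0$ and $h\le Cps$. Moreover,

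$$b=\lim_{x\to\infty}\frac{\log(1/s(x))}{x}\quad\text{satisfies}\quad0\le b\le\frac a{1-a}. \tag{13}$$

*Proof:* Large depths must be reached when $Q_1<Q_2$. The same finite histories have positive probability for every $Q$ considered, which proves the first assertion.

Next, if $Q_1<Q_2$ and $\lambda>0$, then

$$e^{\lambda x}(Ee^{\lambda\xi}-1)\le Cp\ \text{ for large }x\quad\Longrightarrow\quad\lambda\le\frac a{1-a}. \tag{14}$$

Indeed, the hypothesis extends to all $x$ with a larger $C$. Hence $Ee^{\lambda x_j}\le C(1+ES_n)\le Cn^a$ for $j\le n$. Jensen's inequality gives $Ep_j\ge cn^{-a/\lambda}$. Summing over $j$ gives $1-a/\lambda\le a$, which is (14).

Suppose that the assertion about $s$ and $h$ fails. If $h=s=0$ for large $x$, all deep states are absorbing, and the regret is linear when $Q_1>Q_2$. Otherwise $h>0$ and $ps/h\to0$. The two increments that follow $z_1$, divided by $h$, then have limits $u_0,u_1$, not both zero. Choose $Q_1\in\{1/3,2/3\}$ such that $u=(1-Q_1)u_0+Q_1u_1\ne0$. Whatever $Q_2$ is,

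$$E\xi=(u+o(1))h,\qquad E\xi^2\le(h+o(1))h.$$

Each of the three possible cases is contradictory.

- If $u>0$, then $Ee^{-\lambda\xi}\le1$ for some small $\lambda>0$ and all $x\ge x_*$. From a depth of at least $x_*+1$, we get $P\{\tau<\infty\}\le e^{-\lambda}$. The regret is linear for $Q_2=1/4$.
- If $u<0$ and $h\to0$, then for every $\lambda>0$ we have $Ee^{\lambda\xi}\le1$ for large $x$. This contradicts (14) for $Q_2=3/4$.
- If $u<0$ and $\lim h>0$, then $E\xi\le-c+Cp$ for all $x$. Thus $0\le Ex_n\le x_0-cn+CES_n$, and the regret is linear for $Q_2=3/4$.

Finally, $b\ge0$ because $s\le B$. Since $|Ee^{\lambda\xi}-1|\le Cps$ for large $x$, (14) applies to every $\lambda\in(0,b)$. This proves (13) and the lemma.

Under the hypothesis of Lemma 1, for large $x$ and all $Q\in[1/4,3/4]^2$,

$$E|\xi|\le Cps,\qquad ps^2/4\le E\xi^2\le Cps^2. \tag{15}$$

If the components of $Q$ and $Q'$ differ by at most $\Delta$, then, for fixed $\lambda$,

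$$|E_Q\xi-E_{Q'}\xi|+|E_Qe^{\lambda\xi}-E_{Q'}e^{\lambda\xi}|\le C\Delta ps. \tag{16}$$

*Lemma 2:* Let $\lambda>0$ and $L\ge x_*+1$. Suppose that $Ee^{\lambda\xi}\ge1$ for $x_*\le x<L$. Suppose also that $E\xi\ge-1/(8n)$ and $E\xi^2\le1/(8n)$ for $x\ge L-1$. Then, from any depth of at least $x_*+1$,

$$P\{\tau>n\}\ge ce^{-\lambda L},$$

where $c>0$ depends only on $\lambda$ and $B$.

*Proof:* Start at a depth of at least $L$, and stop on falling below $L-1$. Over $n$ trials, the accumulated drift is at least $-1/8$, and the martingale part has variance at most $1/8$. By Kolmogorov's inequality, the depth stays at or above $L-1$ with probability at least $1/2$.

Now start in $[x_*+1,L)$, and let $\sigma$ be the first time that $x\ge L$. Optional stopping at $\min\{\tau,\sigma,n\}$ gives

$$e^{\lambda(x_*+1)}\le e^{\lambda x_*}+e^{\lambda(L+B)}P\{\min(\sigma,n)<\tau\}.$$

Given the last event, $\tau>n$ with probability at least $1/2$, by the first paragraph. The lemma follows.

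*Proof of Theorem 2:* Suppose that $R_n=O(\log n)$ in every P-model environment. Lemma 1 applies. By (15) and (16), the limit $\nu(Q)=\lim_{x\to\infty}E_Q\xi/p$ is finite and Lipschitz in $Q$.

We claim that $\nu(Q)>0$ whenever $Q_1<Q_2$. Suppose not. Let $ES_n\le C_0\log n$ for $n\ge2$, and put $\eta=1/(2C_0)$. By (15), there is a small $\lambda>0$ such that $Ee^{\lambda\xi}\le1+\eta\lambda p$ for large $x$. The process

$$Z_j=\exp(\lambda x_j-\eta\lambda S_j)$$

then has nonpositive drift at large depths, and drift at most $Cp_j$ elsewhere. Thus $EZ_j\le C\log n$ for $j\le n$. Two applications of Jensen's inequality give

$$Ex_j\le\tfrac12\log n+O(\log\log n),\qquad Ep_j\ge n^{-1/2-o(1)}.$$

Summing over $j<n$ contradicts $ES_n\le C_0\log n$. The claim is proved.

It follows that $\nu(1/2,1/2)\ge0$ and, by (15), that $\lim s>0$. Take $Q=(1/2,1/2-\Delta)$. If $\Delta>0$ is a sufficiently small constant, then for large $x$,

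$$Ee^{\xi/2}-1\ge\tfrac12E\xi+cE\xi^2\ge p\,(c-C\Delta-o(1))\ge0.$$

By (15), Lemma 2 applies with $\lambda=1/2$ and $L=\log n+C$. It gives $P\{\tau>n\}\ge c/\sqrt n$. A depth of at least $x_*+1$ is reached with positive probability at some fixed time $n_1$. Hence $R_{n_1+n}\ge c\sqrt n$ for large $n$, a contradiction. This completes the proof.

Theorem 3 is proved in the Appendix.

*Remark 3:* In view of [8], Theorem 2 alone indicates only a slight disadvantage for two strategies. Theorem 3 shows a much larger one. A tame two-strategy automaton with polylogarithmic regret in each environment satisfies condition ii) for no $\gamma<1$. With three strategies, logarithmic regret is compatible with $\gamma=1/2$.

## V. Conclusion

With bounded responses and at least three strategies, the selection probabilities are sufficient memory for the optimal orders of regret in $n$. The automaton that achieves them is a basepoint search which regulates its own exploration rate, threshold, and sampling effort, and it works from any positive initial vector. With two strategies, no tame automaton attains either order in the sense of the Corollary.

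It remains open whether a tame automaton can attain the exact constant of [4]. The present rule is discontinuous at exchanges and is not a gradient method. It would be of interest to obtain the same orders with a continuous rule.

## Appendix

*Proof of Theorem 3*

We may assume $\gamma<1$. Replacing $a$ by $\min\{a,\gamma\}$, we may also assume $a<1$. Lemma 1 then applies at the end $p\to0$ and, with the strategies interchanged, at the end $p\to1$. We estimate the length of an excursion at one end and then compare the two ends.

*A critical exponent.* In the environment $Q^0=(1/2,1/2)$, put $\varphi_\lambda(x)=(Ee^{\lambda\xi}-1)/\lambda$. For $0<\lambda<\lambda'$ and large $x$, (15) gives

$$\varphi_{\lambda'}-\varphi_\lambda=E\int_0^\xi(e^{\lambda't}-e^{\lambda t})\,dt\ge cps^2 .$$

Let $\lambda^*\in[0,\infty]$ be the supremum of the $\lambda>0$ for which $\varphi_\lambda$ is eventually nonpositive, with $\lambda^*=0$ if there are none. Each $\varphi_\lambda$ has an eventually constant sign. Therefore, for large $x$,

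$$\varphi_\lambda\le-cps^2\quad(0<\lambda<\lambda^*),\qquad \varphi_\lambda\ge cps^2\quad(\lambda>\lambda^*). \tag{17}$$

Fix $\eta\in(0,1)$ and define

$$\kappa=\min\left\{1,\frac{\lambda^*}{1+2b}\right\},\qquad L=\frac{1+\eta}{1+2b}\log n,\qquad \Delta=n^{-a/(1+a)-\eta}.$$

At most two values of $\lambda$ will be used at each end, and they do not depend on $n$. Choose one level $x_*$ beyond which, at both ends, $s$ is continuous and positive and (15)–(17) hold for these values.

By (13), $b/(1+2b)\le a/(1+a)<1/2$. Hence

$$\Delta\le n^{-\eta/2}e^{-bL},\qquad \inf_{x_*\le x\le L}s(x)\ge e^{-bL-o(L)}. \tag{18}$$

Thus $\Delta/s\to0$ uniformly on $[x_*,L]$. By (16), for large $n$ the inequalities (17) hold on that interval, with a smaller $c$, in every environment within $\Delta$ of $Q^0$. We show that, in all these environments,

$$E\min(\tau,n)\ge cn^{1-\kappa-3\eta}\quad\text{from any }x\ge x_*+1, \tag{19}$$

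$$E\min(\tau,n)\le Cn^{1-\kappa+3\eta}\quad\text{from any }x\in[x_*,x_*+B]. \tag{20}$$

*Proof of (19).* The case $\kappa=1$ is trivial. Otherwise take $\lambda=\lambda^*+\eta$. In the environment $Q^0$, we have $E\xi\ge\varphi_\lambda-CE\xi^2\ge-Cps^2$ for $x\ge x_*$. By (16), the perturbed environment has $E\xi\ge-Cps(s+\Delta)$. For $x\ge L-1$, (13) and (18) give

$$ps(s+\Delta)\le e^{-(1+2b)L+o(L)}=n^{-1-\eta+o(1)}.$$

Lemma 2 therefore applies for large $n$. It yields

$$P\{\tau>n\}\ge cn^{-(1+\eta)(\kappa+\eta)}\ge cn^{-\kappa-3\eta},$$

and (19) follows.

*Proof of (20).* The case $\kappa\le\eta$ is trivial. Otherwise take $\lambda=(\kappa-\eta)(1+2b)$, which lies in $(0,\lambda^*)$. Let $\sigma$ be the first time that $x\ge L$. Before $\min(\tau,\sigma)$, the drift of $e^{\lambda x}$ is at most $-ce^{\lambda x}ps^2$, and its initial value is bounded by a constant. Optional stopping gives

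$$P\{\sigma<\tau\}\le Ce^{-\lambda L}\le Cn^{-\kappa+\eta}$$

and

$$E\min(\tau,\sigma)\le C\sup_{x_*\le x\le L}\frac{e^{-\lambda x}}{ps^2}\le n^{(1+\eta)(1-\kappa+\eta)+o(1)}\le n^{1-\kappa+2\eta+o(1)}.$$

Since $E\min(\tau,n)\le E\min(\tau,\sigma)+nP\{\sigma<\tau\}$, this proves (20).

*Comparison of the ends.* Number the strategies so that the end $p\to0$ has the smaller value of $\kappa$, and let $\kappa$ now denote that value. Start at $p=1/2$ in the environment $Q=(1/2,1/2-\Delta)$, where this end favors the wrong strategy.

Call $e^{-x_*}<p<1-e^{-x_*}$ the *center*. Since $x_*>B+\log2$, the automaton cannot pass from one end to the other without visiting the center. Every excursion from the center begins at a depth of at most $x_*+B$. If $N$ is the expected number of visits to the center before time $n$, then (20), applied at both ends, gives $n\le N(1+Cn^{1-\kappa+3\eta})$. Hence

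$$N\ge cn^{\kappa-3\eta}. \tag{21}$$

Apply hypothesis ii) to the closure of the center and the environment $(1/4,3/4)$. Since $\gamma<1$, there is a fixed $n_0$ such that $ES_{n_0}\le n_0e^{-x_*-1}/2$ from every point of the center. In that environment, a depth of at least $x_*+1$ is therefore reached within $n_0$ trials with probability at least $1/2$. In the environment $Q$, the same event has probability at least $3^{-n_0}/2$, because the probability of each response changes by a factor of at least $1/3$.

Define a *descent* to be the first time, within an excursion toward $p=0$, that the depth is at least $x_*+1$. Each visit to the center is followed within $n_0$ trials by a descent with probability at least $3^{-n_0}/2$. A given descent is counted in this way by at most $n_0$ visits. The expected number of descents before time $n+n_0$ is thus at least $cN$.

Distinct descents belong to distinct excursions. By the Markov property, (19), and (21), the expected time spent at depths $x\ge x_*$ before time $3n$ is at least

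$$cN\,n^{1-\kappa-3\eta}\ge cn^{1-6\eta}$$

for large $n$. Each such trial contributes at least $\Delta/2$ to the regret. Therefore

$$R_{3n}\ge c\,n^{1/(1+a)-7\eta}.$$

Hypothesis ii) gives $\gamma\ge1/(1+a)-7\eta$, and $\eta$ is arbitrary. Finally, ii) implies i) with $a=\gamma$, so that $\gamma(1+\gamma)\ge1$. Theorem 3 is proved.
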